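\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Subexponential Time and an Approximation Scheme\\ for Sleeping Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with sleeping experts, or specialists, an adversary decides in each round which of $d$ experts may be used, and the player competes with the best ranking of the experts. Existing algorithms with vanishing regret take time exponential in $d$. \cite{KS14} showed that the problem is at least as hard as online agnostic learning of conjunctions, and \cite{EWLK21} obtained polynomial running time at the price of a growing approximation ratio.

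We prove the converse of this hardness result, and reach inverse polynomial average regret in total time $2^{\tilde O(d^{1/3})}$. Both statements extend to bandit feedback, to mixtures of specialists under the log loss, and to sabotaged shortest paths. When a bounded number of experts have zero loss in each round, we give a polynomial time algorithm with approximation ratio $1+\eps$. This answers a question of \cite{EWLK21}, and the ratio cannot be lowered to $1$ unless DNF formulas are efficiently learnable.
\end{abstract}

\section{Introduction}

We study the computational complexity of online learning when the set of available actions changes adversarially. Predictors abstain, items go out of stock, and links in a network fail. No single action need be available throughout, so \cite{KNS10} proposed to compete with the best \emph{ranking}, which plays its highest ranked available expert. Rankings are the limit points of an earlier benchmark, a fixed mixture of specialists renormalized over those that are awake \cite{FSSW97}.

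The algorithm of \cite{KNS10} keeps a weight for each of the $d!$ rankings, and they asked for an efficient one. \cite{KWA15} asked the analogous question for shortest paths with failing edges. Both problems turned out to be at least as hard as agnostic learning of conjunctions \cite{KS14,KLP16}. This leaves a wide gap, since conjunctions can be learned in subexponential time, and to our knowledge no subexponential algorithm has been given for either sleeping problem.

A second gap concerns approximation. Suppose that losses are binary, at most $K$ experts are awake, and $z$ of them have zero loss. \cite{EWLK21} gave polynomial time algorithms whose loss is within a factor $O(\log K)$ of the best ranking for $z=1$, and $O(K^2)$ for $z=2$. They asked whether a ratio polynomial in $K$ is possible for every constant $z$, and more ambitiously for unrestricted $z$.

We show that the sleeping problems are equivalent to online learning of conjunctions, solve them in subexponential time, and determine the approximation ratio for every constant $z$.

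\subsection{Summary of results}

Our first algorithm lets $d+1$ conjunction learners propose a scale $s$ and a vector $y$, with no regard for feasibility. The proposal is converted to a point of $\K_t$, the convex hull of the available actions, and the learners are charged for the conversion through the penalty
\[
\Psi_t(s,y)=\min_{x\in\K_t}\|(sx-y)_+\|_1 .
\]
This reverses the reductions of \cite{KS14,KLP16}, so the problems are equivalent up to polynomial factors (Theorem \ref{thm:equiv}).

We then construct an online learner for conjunctions. With it, all of these problems admit average regret $1/\poly(d)$ after $2^{\tilde O(d^{1/3})}$ rounds, with $2^{\tilde O(d^{1/3})}$ work per round (Theorem \ref{thm:subexp}). The improvement is in total computation: the exponential time algorithms need only polynomially many rounds.

Finally, for all constants $z$ and $\eps$ we give a polynomial time algorithm whose loss is at most $1+\eps$ times that of the best ranking, plus a term that is polynomial in $d$ and independent of the horizon (Theorem \ref{thm:ptas}). Its main ingredient is a rounding lemma, which merges arbitrary and mutually inconsistent predictions on small sets of experts into one prediction on the whole awake set. Table \ref{tab} lists the old and new bounds.

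\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Setting & Ratio & Cost\\ \hline
\cite{KNS10} & experts or bandits & $1$ & $2^{\tilde O(d)}$\\ \hline
\cite{FSSW97,BM07} & combinatorial actions & $1$ & $2^{O(d)}$\\ \hline
Theorem \ref{thm:subexp} & all of the above & $1$ & $2^{\tilde O(d^{1/3})}$\\ \hline\hline
\cite{EWLK21} & experts & $d$ & $\poly(d)$\\ \hline
\cite{EWLK21} & experts, $z=1$ & $O(\log K)$ & $\poly(d)$\\ \hline
\cite{EWLK21} & experts, $z=2$ & $O(K^2)$ & $\poly(d)$\\ \hline
Theorem \ref{thm:ptas} & experts, any constant $z$ & $1+\eps$ & $\poly(d)$\\ \hline
\end{tabular}
\caption{The cost bounds both the work per round and the number of rounds needed for an additive error of $1/\poly(d)$ per round. The benchmark is the best ranking, except for combinatorial actions, where regret is measured per action.}
\label{tab}
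\end{table}

\subsection{Related work}

The specialist algorithms of \cite{FSSW97} are efficient, but their bounds against a mixture $u$ weight each round by the mass that $u$ puts on the awake experts. They say little about rounds in which this mass is small, whereas our bounds are unweighted. Efficient algorithms for the ranking benchmark are known when availability is random and independent of the losses \cite{KMB09,NV14}.

Regret on a given list of subsequences was studied by \cite{BM07}, and for combinatorial actions by \cite{NRRX23}, who best respond to a forecast of the loss. \cite{GJRR24} reduce online multicalibration for a large class to online regression over that class. Our reduction is of the same kind. It uses the device of running a learner outside the feasible set and adding a penalty that pays for the return to it, as done with the distance function in \cite{CO18} and with the Minkowski functional in \cite{Mha22,LBGH23}.

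\paragraph{Agnostic learning of conjunctions.} For i.i.d.\ data, polynomial regression learns conjunctions on $n$ variables in time $2^{\tilde O(\sqrt n)}$ \cite{KKMS08}. \cite{DKR25} lowered this to $2^{\tilde O(n^{1/3})}$ by guessing a few examples that rule out many variables, and using a polynomial on the examples that then become sparse. Similar two-phase arguments appear in communication complexity \cite{BFS86,BGK15}. Our learner is an online version of the algorithm of \cite{DKR25}. The usual way to make such guesses online is to enumerate the rounds in which they occur \cite{BPS09}, which is too expensive at a subexponential horizon. We enumerate only within a small random sample of the rounds.

An agnostic learner for conjunctions yields a PAC learner for DNF \cite{KSS94}. Polynomial time is therefore impossible under an assumption on local pseudorandom generators \cite{DV21}. For the same reason, an exponent below $1/3$ in Theorem \ref{thm:subexp} would improve the DNF algorithm of \cite{KS04}.

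\section{Preliminaries}

There are $d\ge2$ components and a set of actions $\A\subseteq\{0,1\}^d$, which we also view as subsets of $[d]$. In round $t$ the adversary reveals the awake components $E_t\subseteq[d]$. The available actions are $\A_t=\{a\in\A:a\subseteq E_t\}$, with convex hull $\K_t$. The player announces a distribution over $\A_t$ with mean $x_t\in\K_t$, observes a loss vector $\ell_t$, and pays $\ip{\ell_t}{x_t}$.

The adversary may react to everything that has happened so far, including $x_t$, but does not know the player's future coin tosses. When its choices are fixed in advance, each quantity below is the expected regret against the best comparator in hindsight.

\subsection{Regret with sleeping actions}

The \emph{per-action regret} is
\[
\max_{a\in\A}\ \E\sum_{t:\,a\in\A_t}\ip{\ell_t}{x_t-a}.
\]
In the \emph{sabotaged shortest path} problem, the components are the edges of a directed multigraph and $\A$ is the set of paths between two given vertices.

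For \emph{sleeping experts}, $\A=\{e_1,\dots,e_d\}$. Given a ranking $\pi$ of $[d]$, let $\pi(E)$ be the first element of $E$ under $\pi$. The \emph{ranking regret} is
\[
\max_{\pi}\ \E\sum_{t=1}^T\big(\ip{\ell_t}{x_t}-\ell_t(\pi(E_t))\big).
\]
In the \emph{bandit} version the adversary fixes $\ell_t$, and the player then draws an expert with law $x_t$ and sees only that expert's loss.

For \emph{specialists under the log loss}, the adversary instead reveals $p_t\in(0,1]^d$, the probabilities that the experts gave to the outcome. For a positive vector $u$, let $u^E$ be its restriction to $E$, normalized to sum to one. The regret is
\[
\sup_{u}\ \E\sum_{t=1}^T\log\frac{\ip{p_t}{u^{E_t}}}{\ip{p_t}{x_t}} .
\]

\subsection{Online learning of conjunctions}

For $S,X\subseteq[n]$ let $c_S(X)=\one[S\cap X=\emptyset]$. In round $t$ a conjunction learner sees $X_t\subseteq[n]$, predicts $y_t\in[0,1]$, and receives $g_t\in[-1,1]$. Its regret is
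\[
\max_{S\subseteq[n]}\ \E\sum_{t=1}^Tg_t\,(y_t-c_S(X_t)).
\]
Classification with labels $b_t\in\{0,1\}$ is the case $g_t=1-2b_t$. We compare all of these problems by the following measure.

\begin{definition}
A problem has \emph{cost} $C(d,\eps)$ if some algorithm, given $\eps\in(0,1]$ and any $T\ge C(d,\eps)$, has regret at most $\eps T$ and performs at most $C(d,\eps)$ arithmetic operations, coin tosses and oracle calls per round.
\end{definition}

We will use the standard bound for online gradient descent (OGD) \cite{Zin03}. If it starts at $0$ with step size $\eta$, and the convex losses $f_t$ have subgradients of norm at most $G$, then for all $w$ in the domain simultaneously,
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\big(f_t(w_t)-f_t(w)\big)\le\frac{\|w\|_2^2}{2\eta}+\frac{\eta G^2T}{2}.
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{as:basic}
In every round $\A_t\ne\emptyset$ and $\ell_t\in[0,1]^d$.
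\end{assumption}

The action set is accessed through offline optimization with nonnegative weights.

\begin{assumption}\label{as:oracle}
Given $\lambda\in[0,1]^d$, an oracle returns an action attaining $m_t(\lambda)=\min_{a\in\A_t}\ip{\lambda}{a}$.
\end{assumption}

For experts and for shortest paths this oracle runs in polynomial time.

\section{An Algorithm via Conjunction Learners}

\begin{algorithm}[ht]
\caption{Sleeping actions via conjunction learners}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: accuracy $\delta$, independent conjunction learners $\LL_0,\dots,\LL_d$ on $2d$ variables.
\FOR{$t=1,\dots,T$}
\STATE Observe $E_t$ and give $X_t=([d]\setminus E_t)\cup\{d+i:i\in E_t\}$ to every learner.
\STATE Let $s_t$ be the prediction of $\LL_0$, and $y_t(i)$ that of $\LL_i$ for $i\in[d]$.
\STATE Compute $x_t\in\K_t$ and $\lambda_t\in[0,1]^d$ from $(s_t,y_t)$ by Lemma \ref{lem:saddle}. Play $x_t$ and observe $\ell_t$.
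\STATE Send $g_{t,0}=(m_t(\lambda_t)-\ip{\ell_t}{x_t})/d$ to $\LL_0$, and $g_{t,i}=\ell_t(i)-\lambda_t(i)$ to $\LL_i$ for $i\in[d]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{rule} is a pair $(a,S)$ with $a\in\A$ and $a\subseteq S\subseteq[2d]$. It recommends $a$ in the rounds where $c_S(X_t)=1$. Because $a\subseteq S$, the action is available in all such rounds. Algorithm \ref{alg:main} competes with every rule: the scale $s_t$ imitates $c_S(X_t)$, and the vector $y_t$ imitates $c_S(X_t)\,a$. The learners work separately, so $y_t$ need not be a multiple of any feasible point.

\subsection{Properties of the penalty}

For $s\ge0$ the minimax theorem gives
\[
\Psi_t(s,y)=\min_{x\in\K_t}\max_{\lambda\in[0,1]^d}\ip{\lambda}{sx-y}=\max_{\lambda\in[0,1]^d}\big(s\,m_t(\lambda)-\ip{\lambda}{y}\big).
\]
The algorithm needs an approximate saddle point of this game. The proofs of the two lemmas below are in the appendix.

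\begin{lemma}\label{lem:saddle}
Given $s\in[0,1]$ and $y\in[0,1]^d$, with $\lceil d^2/\delta^2\rceil$ oracle calls one can find $\lambda\in[0,1]^d$ and a distribution over $\A_t$ with mean $x$ such that
\[
\ip{\ell}{sx-y}\le s\,m_t(\lambda)-\ip{\lambda}{y}+\delta\qquad\text{for all }\ell\in[0,1]^d .
\]
\end{lemma}

The feedback in line 6 lies in $[-1,1]$. It encodes the loss relative to $x_t$, plus the penalty linearized at $\lambda_t$:
\begin{equation}\label{eq:fhat}
\hat f_t(s,y):=\ip{\ell_t}{y-sx_t}+s\,m_t(\lambda_t)-\ip{\lambda_t}{y}
=d\,g_{t,0}\,s+\sum_{i=1}^dg_{t,i}\,y(i).
\end{equation}
Under this loss the learners gain almost nothing by being infeasible, and rules are never penalized.

\begin{lemma}\label{lem:surrogate}
We have $\hat f_t(s_t,y_t)\ge-\delta$. For every rule $(a,S)$, with $c=c_S(X_t)$, we have $\hat f_t(c,ca)\le c\ip{\ell_t}{a-x_t}$.
\end{lemma}

\section{Regret Bounds for Algorithm \ref{alg:main}}

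We first bound the regret in terms of an arbitrary conjunction learner. A specific learner is supplied in the next section.

\begin{theorem}\label{thm:reduction}
Under Assumptions \ref{as:basic} and \ref{as:oracle}, suppose that each $\LL_i$ has regret at most $R$. Then Algorithm \ref{alg:main} has per-action regret at most $2dR+\delta T$. For sleeping experts, its ranking regret is at most $2d^2R+d\delta T$.
\end{theorem}

\begin{proof}
Fix a rule $(a,S)$ and write $c_t=c_S(X_t)$. By Lemma \ref{lem:surrogate} and \eqref{eq:fhat},
\begin{align*}
\sum_tc_t\ip{\ell_t}{x_t-a}
&\le\delta T+\sum_t\big(\hat f_t(s_t,y_t)-\hat f_t(c_t,c_ta)\big)\\
&=\delta T+d\sum_tg_{t,0}(s_t-c_t)+\sum_{i=1}^d\sum_tg_{t,i}\big(y_t(i)-a(i)c_t\big).
\end{align*}
Each learner is compared here with a fixed conjunction. For $\LL_0$, and for $\LL_i$ with $a(i)=1$, it is $c_S$. When $a(i)=0$ it is $c_{\{1,d+1\}}$, which vanishes on every $X_t$. The rest of the algorithm acts on each learner as an adaptive adversary, so taking expectations gives
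\begin{equation}\label{eq:rule}
\E\sum_tc_S(X_t)\ip{\ell_t}{x_t-a}\le2dR+\delta T .
\end{equation}
For $S=a$ we have $c_S(X_t)=\one[a\in\A_t]$, which proves the first claim.

Now fix a ranking $\pi$, and let $S_i=\{i\}\cup\{d+j: j\text{ precedes }i\text{ in }\pi\}$. Then $c_{S_i}(X_t)=1$ exactly when $i$ is awake and all its predecessors are asleep, that is, when $\pi(E_t)=i$. Summing \eqref{eq:rule} over the $d$ rules $(e_i,S_i)$ proves the second claim.
\end{proof}

Combined with the constructions of \cite{KS14,KLP16} and a few elementary reductions, all given in the appendix, this yields an equivalence.

\begin{theorem}\label{thm:equiv}
If one of the following problems has cost $C(d,\eps)$, then each of the others has cost $\poly(d/\eps)\cdot C\big(O(d),(\eps/d)^{O(1)}\big)$:
\begin{enumerate}
\item[(a)] online learning of conjunctions on $d$ variables;
\item[(b)] sleeping experts with ranking regret;
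\item[(c)] problem (b) with binary losses and at most one awake expert of zero loss per round;
\item[(d)] sleeping bandits with ranking regret;
\item[(e)] specialists under the log loss;
\item[(f)] sabotaged shortest paths with per-action regret.
\end{enumerate}
\end{theorem}

\section{Subexponential Methods with Vanishing Regret}

\begin{theorem}\label{thm:subexp}
Problems (a)--(f) have cost
\[
\eps^{-O(1)}\exp\Big(O\big(d^{1/3}(\log d\cdot\log(d/\eps))^{2/3}\big)\Big).
\]
The same holds for per-action regret over any action set satisfying Assumptions \ref{as:basic} and \ref{as:oracle}.
\end{theorem}

It is enough to learn conjunctions on $n\ge2$ variables. If $|S\cap X|\le r$, then $c_S(X)$ is close to a polynomial of degree about $\sqrt r$ in $|S\cap X|$. The precise statement is the small-error approximation of OR from \cite{BCWZ99}, in symmetrized form. For $\beta<2^{-r}$ it holds by exact interpolation.

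\begin{lemma}[\cite{BCWZ99}]\label{lem:poly}
For every integer $r\ge1$ and $\beta\in(0,1/4]$ there is a real polynomial $P$ of degree $k\le r$, with $k=O(\sqrt{r\log(1/\beta)})$, such that $|P(0)-1|\le\beta$ and $|P(j)|\le\beta$ for $j=1,\dots,r$.
\end{lemma}

One way to certify that $|S\cap X|\le r$ is to exhibit a set $U$ disjoint from $S$ with $|X\setminus U|\le r$. Algorithm \ref{alg:conj} stores a random sample of past examples, and tries every union of a few of them as $U$. Its parameters are
\[
\beta=\frac\eps4,\qquad L=\log\frac n\beta,\qquad
r=\Big\lceil\Big(\frac{n^2L}{\log^2n}\Big)^{1/3}\Big\rceil,\qquad
J=\Big\lceil\frac n{\beta^2}\Big\rceil,\qquad
\rho=\frac n{\beta T},
\]
with $k$ as in Lemma \ref{lem:poly}. There is one feature for each pair $(I,F)$ with $I\subseteq[J]$, $|I|\le n/r$, $F\subseteq[n]$ and $|F|\le k$. Let $D$ be the number of features.

\begin{algorithm}[ht]
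\caption{Online learning of conjunctions}
\label{alg:conj}
\begin{algorithmic}[1]
\STATE Initialize $w_1=0\in\mathbb R^D$, $\eta=2^{k+1}/\sqrt T$, and unused slots $Y_1=\dots=Y_J=\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE Observe $X_t$ and set $\phi_t(I,F)=\one\big[\,|X_t\setminus\bigcup_{j\in I}Y_j|\le r\,\big]\cdot\one[F\subseteq X_t]$.
\STATE Predict the point $y_t\in[0,1]$ nearest to $\ip{w_t}{\phi_t}$. Observe $g_t$ and let $b_t=\one[g_t<0]$.
\STATE Obtain $w_{t+1}$ by a subgradient step of size $\eta$ on $f_t(w)=|g_t|\cdot|\ip{w}{\phi_t}-b_t|$.
\STATE Draw $\xi_t\sim\mathrm{Bernoulli}(\rho)$. If $\xi_t=1$, write $X_t$ into the first unused slot, if there is one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The features change as the slots fill up. Even so, a single weight vector represents a conjunction over the whole run.

\begin{lemma}\label{lem:represent}
Let $T\ge n/\beta$ and fix $S\subseteq[n]$. There is a vector $w^*$, depending on the run, with $\|w^*\|_2\le2^{k+1}\sqrt D$ and
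\[
\E\sum_{t=1}^T\big|\ip{w^*}{\phi_t}-c_S(X_t)\big|\le3\beta T .
\]
\end{lemma}

\begin{proof}
Let $U_1=\emptyset$. Call round $t$ \emph{bad} if $X_t\cap S=\emptyset$ and $|X_t\setminus U_t|>r$. Set $U_{t+1}=U_t\cup X_t$ if $t$ is bad and $\xi_t=1$, and $U_{t+1}=U_t$ otherwise. Every $U_t$ is disjoint from $S$.

Each bad round with $\xi_t=1$ adds more than $r$ elements, so there are at most $n/r$ such rounds. Whether $t$ is bad is decided before $\xi_t$ is drawn. Hence $\rho\,\E[\#\text{bad rounds}]\le n/r$, and the expected number of bad rounds is at most $\beta T$.

Since $\E\sum_t\xi_t=n/\beta$, the event $\sum_t\xi_t>J$ has probability at most $\beta$. On this event take $w^*=0$, which contributes at most $\beta T$ to the expectation. Otherwise every sampled example is stored, and we let $I^*$ be the set of slots written in bad rounds. Then $|I^*|\le n/r$. When $\phi_t$ is computed, the slots written in round $t$ or later are still empty, so $\bigcup_{j\in I^*}Y_j=U_t$.

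Write the polynomial of Lemma \ref{lem:poly} as $P(v)=\sum_{j=0}^k\alpha_j\binom vj$. The coefficient $\alpha_j$ is the $j$th forward difference of $P$ at $0$. As $|P|\le2$ on $\{0,\dots,k\}$, we get $|\alpha_j|\le2^{j+1}$. Set $w^*(I^*,F)=\alpha_{|F|}$ for $F\subseteq S$, and set all other coordinates to zero. This vector has the stated norm, and
\[
\ip{w^*}{\phi_t}=\one\big[\,|X_t\setminus U_t|\le r\,\big]\cdot P(|X_t\cap S|).
\]
If $|X_t\setminus U_t|\le r$, then $|X_t\cap S|\le r$ and the error is at most $\beta$. If $|X_t\setminus U_t|>r$, the error is $1$ in a bad round and $0$ in any other. These two cases contribute at most $\beta T$ each.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subexp}]
For $v\in[0,1]$ we have $g_tv=|g_t|\,|v-b_t|-|g_t|b_t$. Moving a number to the nearest point of $[0,1]$ does not increase its distance to $b_t$. Therefore, for every $S$ and the corresponding $w^*$,
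\[
g_t\,(y_t-c_S(X_t))\le f_t(w_t)-f_t(w^*)+\big|\ip{w^*}{\phi_t}-c_S(X_t)\big|.
\]
The subgradients of $f_t$ have norm at most $\sqrt D$. The bound \eqref{eq:ogd} holds on every run and for every comparator, so it applies to $w^*$. With Lemma \ref{lem:represent}, the regret of Algorithm \ref{alg:conj} is at most
\[
2^{k+1}D\sqrt T+3\beta T .
\]
This is at most $\eps T$ once $T\ge\max\{n/\beta,\,4^{k+1}D^2/\beta^2\}$. A round takes $D\cdot\poly(n)$ operations, and
\[
\log D\le\frac nr\log(J+1)+k\log(n+1)=O\Big(\frac{nL}r+\sqrt{rL}\,\log n\Big)=O\big(n^{1/3}(L\log n)^{2/3}\big).
\]
The same estimate bounds $k$, which proves the claim for (a). The other claims follow from Theorem \ref{thm:equiv}, and from Theorem \ref{thm:reduction} with $R=\eps T/(4d)$ and $\delta=\eps/2$.
\end{proof}

\section{An Approximation Scheme for Few Zero-loss Experts}

We now return to polynomial time, for sleeping experts with binary losses. Let $B_t=\{i\in E_t:\ell_t(i)=0\}$. The case $|B_t|=1$ is the task of predicting which item a customer will pick from a menu. Even for menus of size two, computing the best ranking in hindsight is the minimum feedback arc set problem. For a distribution $x$ we write $x(B)=\sum_{i\in B}x(i)$.

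\begin{theorem}\label{thm:ptas}
Let $z\ge1$ and $\eps\in(0,1]$. Suppose that the losses are binary and $|B_t|\le z$ in every round. For every $T$ and every sequence, Algorithm \ref{alg:ptas} satisfies
\[
\sum_{t=1}^T\ip{\ell_t}{x_t}\le(1+\eps)\min_\pi\sum_{t=1}^T\ell_t(\pi(E_t))+\frac{6d^h\log h}{\eps},\qquad h=O(z^5/\eps^2).
\]
Each round takes $d^{O(h)}$ operations and one linear program of size $d^{O(z)}$.
\end{theorem}

The algorithm runs weighted majority \cite{LW94} on every small set $C$ of experts. In each round it updates only one copy, the one with the largest loss among those whose set contains $B_t$. Its own prediction is chosen so that it never does much worse than this copy.

\begin{algorithm}[ht]
\caption{Approximate ranking regret}
\label{alg:ptas}
\begin{algorithmic}[1]
\STATE Set $\beta=\eps/4$, $M=\lceil(z+1)^3/\beta^2\rceil$ and $h=z(z+1)M+1$.
\STATE For each $C\subseteq[d]$ with $1\le|C|\le h$, let $q_C$ be the uniform distribution on $C$.
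\FOR{$t=1,\dots,T$}
\STATE Observe $E_t$. For each $B\subseteq E_t$ with $|B|\le z$, compute
\[
\psi_t(B)=\max\{q_C(C\setminus B):\ B\subseteq C\subseteq E_t,\ 1\le|C|\le h\}.
\]
\STATE Play a distribution $x_t$ on $E_t$ with $(1-\beta)(1-x_t(B))\le\psi_t(B)$ for all such $B$.
\STATE Observe $B_t$, and let $C_t$ attain the maximum in $\psi_t(B_t)$.
\STATE Multiply $q_{C_t}(i)$ by $1-\beta$ for $i\in C_t\setminus B_t$, and renormalize $q_{C_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The difficulty is to show that line 5 can be carried out, although nothing makes the different $q_C$ agree with one another.

\begin{lemma}\label{lem:round}
For any distributions $q_C$, the linear system in line 5 has a solution.
\end{lemma}

As in the construction of sparse strategies for games \cite{LY94}, the proof samples from the adversary's mixed strategy. Plain sampling would leave an additive error, and we stratify the sample to make the error multiplicative.

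\begin{proof}
Let $\mu$ be any distribution over sets $B\subseteq E_t$ of size at most $z$, and let $\delta_i=\mu(i\notin B)$. Relabel $E_t$ as $\{1,\dots,K\}$ so that $\delta_1\le\dots\le\delta_K$. By the minimax theorem it suffices to show that
\begin{equation}\label{eq:dual}
\E_{B\sim\mu}\,\psi_t(B)\ge(1-\beta)\,\delta_1 .
\end{equation}

Define the \emph{type} of $B$ as the smallest positive integer not in $B$. It is at most $z+1$. Let $\omega_j$ be the probability of type $j$, and $\mu_j$ the conditional distribution given that type. We omit types with $\omega_j=0$. For each type, draw $M$ independent sets $B_{j,1},\dots,B_{j,M}$ from $\mu_j$, and estimate $\delta_i$ by
\[
\hat\delta_i=\sum_j\frac{\omega_j}M\sum_{m=1}^M\one[i\notin B_{j,m}].
\]
Let $C$ be the union of $\{1\}$ and all the sampled sets. Then $1\le|C|\le h$, so $C$ is a candidate in the definition of every $\psi_t(B_{j,m})$. Consequently
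\begin{equation}\label{eq:sample}
\sum_j\frac{\omega_j}M\sum_{m=1}^M\psi_t(B_{j,m})\ \ge\ \sum_{i\in C}q_C(i)\,\hat\delta_i\ \ge\ \min_{i\le K}\hat\delta_i .
\end{equation}
The left side has expectation $\E_{B\sim\mu}\psi_t(B)$. To bound the right side, put
\[
\Delta_{j,i}=\frac1M\sum_{m=1}^M\one[i\notin B_{j,m}]-\mu_j(i\notin B),\qquad
\Delta_j=\max_{i\le K}|\Delta_{j,i}| .
\]
Since the sets have at most $z$ elements,
\[
\E\Delta_j^2\le\sum_{i\le K}\E\Delta_{j,i}^2\le\frac1M\sum_{i\le K}\mu_j(i\in B)\le\frac zM ,
\]
and hence $\E\sum_j\Delta_j\le(z+1)\sqrt{z/M}\le\beta$.

Fix $i\le K$. If $j>i$, every set of type $j$ contains $i$, so $\Delta_{j,i}=0$. If $j\le i$, every set of type $j$ misses $j$, so $\omega_j\le\delta_j\le\delta_i$. It follows that
\[
\hat\delta_i=\delta_i+\sum_{j\le i}\omega_j\Delta_{j,i}\ \ge\ \delta_i\Big(1-\sum_j\Delta_j\Big).
\]
Because $\hat\delta_i\ge0$ and $\delta_i\ge\delta_1$, this gives $\min_i\hat\delta_i\ge\delta_1(1-\sum_j\Delta_j)$, whatever the sign of the last factor. Taking expectations in \eqref{eq:sample} proves \eqref{eq:dual}.
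\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ptas}]
Fix a ranking $\pi$. We claim that
\begin{equation}\label{eq:local}
\ell_t(\pi(C_t))\le\ell_t(\pi(E_t)).
\end{equation}
This is clear if the right side is $1$. Otherwise $\pi(E_t)\in B_t\subseteq C_t\subseteq E_t$, so $\pi(C_t)=\pi(E_t)$.

Now fix $C$, and consider the unnormalized weights of $q_C$, which start at $1$. In a round with $C_t=C$, their sum is multiplied by $1-\beta\psi_t(B_t)\le e^{-\beta\psi_t(B_t)}$. The sum starts at $|C|\le h$ and is always at least the weight of $\pi(C)$. Taking logarithms and using $-\log(1-\beta)\le\beta/(1-\beta)$, we obtain
\[
\sum_{t:\,C_t=C}\psi_t(B_t)\le\frac1{1-\beta}\sum_{t:\,C_t=C}\ell_t(\pi(C))+\frac{\log h}\beta .
\]
There are at most $d^h$ sets $C$. Summing over them, and using \eqref{eq:local} and line 5,
\[
\sum_t\ip{\ell_t}{x_t}=\sum_t\big(1-x_t(B_t)\big)\le\frac1{(1-\beta)^2}\sum_t\ell_t(\pi(E_t))+\frac{d^h\log h}{\beta(1-\beta)} .
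\]
For $\beta=\eps/4$ we have $(1-\beta)^{-2}\le1+\eps$ and $\beta(1-\beta)\ge\eps/6$. The values $\psi_t(B)$ are computed by enumeration, and line 5 has one constraint for each $B$.
\end{proof}

\begin{remark}
The factor $1+\eps$ is needed already for $z=1$. Suppose that a polynomial time algorithm had ratio $1$ and regret $\poly(d)\,T^{1-\Omega(1)}$, or that it had ratio $1+\eps$ with time and additive term $\poly(d/\eps)$. Restarting it every $\poly(d/\eps)$ rounds would give problem (c) polynomial cost. By Theorem \ref{thm:equiv}, online-to-batch conversion and \cite{KSS94}, DNF would be PAC learnable in polynomial time.
\end{remark}

\begin{remark}
Theorem \ref{thm:ptas} extends, in expectation, to losses in $[0,1]$ when at most $z$ awake experts have loss below $1$. In each round, draw $\tau$ uniformly from $[0,1)$ and give the algorithm the losses $\one[\ell_t(i)>\tau]$.
\end{remark}

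\section{Conclusion}

Learning with adversarially sleeping actions is computationally equivalent to online learning of conjunctions, and can be done in total time $2^{\tilde O(d^{1/3})}$. With a bounded number of zero-loss experts, every ratio above $1$ is attainable in polynomial time. We have not shown that the exponent $1/3$ is optimal, and the degree of the polynomial in Theorem \ref{thm:ptas} is large. The broader question of \cite{EWLK21}, whether a $\poly(K)$ ratio is possible in polynomial time with no restriction on the losses, is still open.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:saddle}}
\begin{proof}
Let $N=\lceil d^2/\delta^2\rceil$ and $\lambda^1=0$. For $j=1,\dots,N$, let $a^j$ be the oracle's answer to $\lambda^j$, and let $v^j=sa^j-y\in[-1,1]^d$. Obtain $\lambda^{j+1}$ by clipping $\lambda^j+v^j/\sqrt N$ to $[0,1]^d$. By \eqref{eq:ogd}, we have $\sum_j\ip{\ell-\lambda^j}{v^j}\le d\sqrt N\le\delta N$ for all $\ell\in[0,1]^d$.

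Take the uniform distribution over $a^1,\dots,a^N$, with mean $x$, and let $\lambda$ be the average of $\lambda^1,\dots,\lambda^N$. Then
\[
\ip{\ell}{sx-y}\le\frac1N\sum_{j=1}^N\big(s\,m_t(\lambda^j)-\ip{\lambda^j}{y}\big)+\delta\le s\,m_t(\lambda)-\ip{\lambda}{y}+\delta,
\]
since $m_t$ is concave and $s\ge0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:surrogate}}
\begin{proof}
The first claim is Lemma \ref{lem:saddle} with $\ell=\ell_t$. In the second, both sides vanish if $c=0$. If $c=1$, then $a\in\A_t$, so $m_t(\lambda_t)\le\ip{\lambda_t}{a}$ and the claim follows from \eqref{eq:fhat}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}
\begin{proof}
An arrow (x) $\to$ (y) means that an algorithm for (x), whose regret we denote by $R$, gives one for (y). Theorem \ref{thm:reduction} shows (a) $\to$ (b) and (a) $\to$ (f). The arrows (b) $\to$ (c) and (d) $\to$ (b) are immediate. Five more arrows connect all the problems. Below, $\gamma=\eps/4$.

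\medskip\noindent\emph{(b) $\to$ (a), following \cite{KS14}.}
Use experts $\{0,\dots,n\}$, set $E_t=\{0\}\cup X_t$, and predict $y_t=x_t(0)$. Give expert $0$ the loss $(1+g_t)/2$ and the others the loss $1/2$. A ranking that lists $S$ first and then $0$ plays expert $0$ exactly when $c_S(X_t)=1$. So the regret against $c_S$ is at most $2R$.

\medskip\noindent\emph{(f) $\to$ (a), following \cite{KLP16}.}
Connect $n+1$ stages in series. Stage $i\le n$ has three parallel edges of zero loss: $\mathrm{in}_i$ is awake when $i\in X_t$, $\mathrm{out}_i$ is awake when $i\notin X_t$, and $*_i$ is always awake. The last stage has two edges that are always awake, labeled $1$ and $0$, with losses $(1+g_t)/2$ and $1/2$. Let $y_t$ be the probability that the player uses edge $1$.

Given $S$, consider the following $|S|+1$ paths, which use $*_j$ wherever no edge is specified. One path uses $\mathrm{out}_j$ for all $j\in S$ and ends with edge $1$. For each $i\in S$, another uses $\mathrm{out}_j$ for all $j\in S$ with $j<i$, uses $\mathrm{in}_i$, and ends with edge $0$. Exactly one of these paths is available in each round, and its last edge is labeled $c_S(X_t)$. Summing their per-action regrets bounds the regret against $c_S$ by $2(n+1)R$.

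\medskip\noindent\emph{(c) $\to$ (d).}
Let $x_t$ be the distribution proposed by the algorithm for (c). With probability $\gamma$, pick $i\in[d]$ uniformly. If this $i$ is awake, play it, and with probability $1-\ell_t(i)$ set $\tilde\ell_t=\one-e_i$. If no awake expert was picked, play from $x_t$. Whenever $\tilde\ell_t$ has not been set, let $\tilde\ell_t=\one$. Feed $\tilde\ell_t$ to the algorithm.

For $j\in E_t$ the conditional mean of $\tilde\ell_t(j)$ is $1-\frac\gamma d(1-\ell_t(j))$. Hence, for every ranking $\pi$,
\[
\E\ip{\tilde\ell_t}{x_t-e_{\pi(E_t)}}=\frac\gamma d\,\E\ip{\ell_t}{x_t-e_{\pi(E_t)}} .
\]
Exploration costs at most $\gamma$ per round, so the regret is at most $dR/\gamma+\gamma T$.

\medskip\noindent\emph{(b) $\to$ (e).}
Given $u$, rank the experts in increasing order of independent exponential variables with rates $u(i)$. Then $\pi(E)$ has law $u^E$ for every $E$. Averaging the ranking regret over this $\pi$ gives $\E\sum_t\ip{\ell_t}{x_t-u^{E_t}}\le R$.

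Play $x_t'=(1-\gamma)x_t+\gamma\,\one^{E_t}$, where $\one^{E_t}$ is uniform on $E_t$. Let $v_t(i)=p_t(i)/\ip{p_t}{x_t'}$ for $i\in E_t$, and $v_t(i)=0$ otherwise. Then $v_t(i)\le d/\gamma$ and $\ip{v_t}{x_t}\le1/(1-\gamma)\le1+2\gamma$. Feed the algorithm $\ell_t=\one-\gamma v_t/d\in[0,1]^d$. The regret of round $t$ is
\[
\log\ip{v_t}{u^{E_t}}\le\ip{v_t}{u^{E_t}}-1\le\frac d\gamma\ip{\ell_t}{x_t-u^{E_t}}+2\gamma ,
\]
so the total is at most $dR/\gamma+2\gamma T$ in expectation.

\medskip\noindent\emph{(e) $\to$ (b).}
Feed the algorithm $p_t=\one-\gamma\ell_t$. Since $v\le-\log(1-v)\le v+v^2$ on $[0,1/2]$, we get $\E\sum_t\ip{\ell_t}{x_t-u^{E_t}}\le R/\gamma+\gamma T$ for every $u$. Give the $j$th expert of $\pi$ the weight $\kappa^{-j}$ and let $\kappa\to\infty$. Then $u^E\to e_{\pi(E)}$ uniformly in $E$, so the same bound holds for the ranking regret.

\medskip
Each reduction changes the dimension by at most a constant factor, runs $O(d)$ copies of the given algorithm, and adds $\poly(d/\eps)$ work per round. Each has regret at most $\eps T$ when $R/T$ is a suitable constant power of $\eps/d$. Composing a bounded number of them proves the theorem.
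\end{proof}

\end{document}
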